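# Trained Residual Networks as Lucky Initializations: Depth-Independent Entropy of Gradient Flow with Smooth Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

In residual networks with $\mu$P and a $1/\sqrt{\text{depth}}$ branch scale, training changes the features by order one while each layer barely moves. We ask how different the trained weights are from random ones. We study full-batch gradient flow over a bounded time, with bounded feature learning strength, a $C^2$ activation with bounded first and second derivatives, and input dimension at most the width $N$. Outside an exponentially unlikely set of initializations, the law of the trained weights has relative entropy $O(1+\gamma^2)$ with respect to the Gaussian initialization. Here $\gamma$ is the output scale, so the bound is $O(N)$ under $\mu$P. It does not depend on the depth $L$ or the number of samples, and training involves no noise. Consequently, selecting one of $e^{O(1+\gamma^2)}$ untrained networks reproduces the joint law of all trained weights to any fixed accuracy in total variation. The order $\gamma^2$ is optimal whenever the trained predictor has constant correlation with the labels. Moreover, no test can tell $o(L/(1+\gamma^2))$ randomly chosen trained layers from fresh Gaussian matrices. A deep linear example shows that this threshold is sharp, and that depth independence fails for every branch scale $L^{-\alpha}$ with $\alpha>1/2$.

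## 1 Introduction

Bordelon et al. (2023) and Yang et al. (2023) found that hyperparameters transfer across depth when $\mu$P (Yang & Hu, 2021) is combined with residual branches of size $1/\sqrt L$. In the limit they describe, the random initial weights remain essential. They drive a Brownian motion through the layers, and training adds a drift to it.

That description follows predictions and neurons. The weights are a much larger object, with about $N^2L$ coordinates. They start as independent Gaussians, and backpropagation makes every layer a function of all the others. It is not evident that their law afterwards resembles the Gaussian in any statistical sense.

**Question: *How many untrained networks must be drawn before one of them can stand in for the trained network, and does this number grow with depth?***

Distance from initialization does not answer this. Rounding the weights moves them as little as we like and makes their law singular. Gradient flow is also deterministic, and it contracts volume at a rate that sums over every parameter.

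We show that the answer is set by the output scale $\gamma=\gamma_0\sqrt N$ of Bordelon et al. (2023). Our results assume gradient flow over a bounded time, bounded $\gamma_0$, a smooth activation and input dimension at most $N$ (Section 2).

- The trained weights, conditioned on a highly likely initial event, have relative entropy $O(1+\gamma^2)$ with respect to the initialization, at every depth and sample size (Proposition 1).
- Choosing among $e^{O(1+\gamma^2)}$ untrained networks simulates training in total variation. If the predictor attains constant correlation with the labels, the order of the exponent is optimal (Proposition 2).
- A random set of $o(L/(1+\gamma^2))$ layers shows no statistical trace of training, even to an observer who has the data and the trained read-in and readout (Proposition 3).
- In a linear network with frozen read-in and readout and small $\gamma_0$, this number of layers is the exact threshold. The same example needs $\exp(\Omega(\gamma^2L^{2\alpha-1}))$ draws under a branch scale $L^{-\alpha}$ (Proposition 5).

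Section 2 fixes the model and Section 3 states the main results. Section 4 explains the mechanism and treats the linear case. Sections 5 and 6 discuss earlier work and limitations. The appendices contain complete proofs at finite $N$ and $L$.

## 2 Framework

For an input $x\in\mathbb R^D$, the network is

$$h^0=\frac{Ux}{\sqrt D},\qquad h^{\ell+1}=h^\ell+X_\ell\,\phi(h^\ell),\quad X_\ell=\frac{W^\ell}{\sqrt{NL}},\qquad f(x)=\frac{w\cdot\phi(h^L)}{\gamma\sqrt N},\tag{1}$$

where $0\le\ell<L$. The parameters $\theta=(U,W^0,\dots,W^{L-1},w)$ start from the standard Gaussian law $\pi$ and follow

$$\dot\theta=-\eta_0\gamma^2\,\nabla\mathcal L(\theta),\qquad \mathcal L=\frac1P\sum_{\mu=1}^P\mathcal L_\mu(f(x_\mu)).\tag{2}$$

Each of $U$ and $w$ may be trained or frozen. We assume throughout:

1. $\phi$ is $C^2$, and $\phi'$ and $\phi''$ are bounded. Examples are tanh, GELU, softplus and the identity.
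2. $D\le N$ and $\|x_\mu\|_2^2\le D$. The number of samples $P$ is arbitrary.
3. Each $\mathcal L_\mu\ge0$ is $C^2$, with $\mathcal L_\mu(0)$, $|\mathcal L_\mu'(0)|$ and $\sup|\mathcal L_\mu''|$ at most $1$. This covers the square and logistic losses with labels $|y_\mu|\le1$.
4. $0<\gamma_0\le\Gamma$ and $\eta_0t\le T$.

Constants $c,C>0$ depend only on $\Gamma$, $T$, a confidence parameter $A\ge2$, and a bound on $|\phi(0)|,|\phi'|,|\phi''|$. They never depend on $N,L,D,P$ or the data.

For vectors in $\mathbb R^N$ we write $\langle u,v\rangle=u\cdot v/N$ and $|v|=\langle v,v\rangle^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. The correlation with the labels is $m(\theta)=\frac1P\sum_\mu y_\mu f(x_\mu)$.

To formalize the Question, draw $n$ independent networks from $\pi$. A selection rule may use the data and extra randomness, but must return one of these networks unchanged. Let $n_\varepsilon$ be the least $n$ for which some rule returns a network whose law is within total variation $\varepsilon$ of the law of $\theta(t)$.

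| | Neural tangent, $L^{-1/2}$ | $\mu$P, $L^{-1/2}$ | $\mu$P, $L^{-\alpha}$ with $\alpha>\frac12$ |
|---|---|---|---|
| Output scale $\gamma$ | $1$ | $\gamma_0\sqrt N$ | $\gamma_0\sqrt N$ |
| $\log n_{1/4}$ | $O(1)$ | $O(N)$, and $\Theta(N)$ if $m$ reaches a positive constant | $\Omega(NL^{2\alpha-1})$ in the example of Section 4.3 |

*Table 1: The number of untrained networks needed to simulate training, at fixed $\gamma_0$ in the $\mu$P columns.*

## 3 The Entropy of Training Does Not Grow with Depth

**Proposition 1.** *There are a constant $q>1$ and a set $\Omega$ with $\pi(\Omega)\ge1-e^{-AN}$, the same for all datasets and all $t\le T/\eta_0$, with the following property. The law $\nu_t$ of $\theta(t)$ given $\theta(0)\in\Omega$ has a density $\rho_t$ with respect to $\pi$, and*

$$\int\rho_t^{\,q}\,d\pi\le Ce^{\gamma^2},\qquad c\,\gamma^2\,(\mathbb E_{\nu_t}m)^2\ \le\ \mathrm{KL}(\nu_t\,\|\,\pi)\ \le\ C(1+\gamma^2).\tag{3}$$

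For labels $\pm1$ and the loss $\frac12(f-y)^2$ we have $m\ge\frac12-\mathcal L$. The two sides of (3) therefore match, for $\gamma\ge1$, once training beats the zero predictor by a constant.

**Proposition 2.** *For each $\varepsilon\in(0,1)$ we have $\log n_\varepsilon\le C_\varepsilon(1+\gamma^2)$. If $m(\theta(t))\ge\delta>0$ with probability at least $3/4$, then $n_{1/4}\ge\frac14e^{c\delta^2\gamma^2}$.*

Two parties who share a random sequence of initializations can thus communicate a sample of the trained network, up to error $\varepsilon$ in law, by sending an index of $O(N)$ bits. No weight is quantized, and a deeper network needs no longer index.

**Most Layers Look Untrained.** For a set $S$ of residual layers, consider the law of $(U,w,(W^\ell)_{\ell\in S})$ at time $t$. Let $\mathrm{TV}(S)$ be its total variation distance from the law obtained by replacing those $W^\ell$ with fresh Gaussian matrices.

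**Proposition 3.** *There are numbers $d_\ell\ge0$ with $\sum_\ell d_\ell\le C(1+\gamma^2)$ such that, for every $S$,*

$$\mathrm{TV}(S)\le2e^{-AN}+\Big(\tfrac12\sum_{\ell\in S}d_\ell\Big)^{1/2}.$$

*In particular, the average of $\mathrm{TV}(S)$ over sets of size $k$ tends to zero when $k(1+\gamma^2)/L\to0$.*

When $L\gg N$, a typical layer of a feature learning network is therefore indistinguishable from a Gaussian matrix by any test, spectral or otherwise.

**Trained Networks Inherit Properties of Random Ones.** Hölder's inequality and (3) give, for every measurable set $E$ of weights,

$$\mathbb P(\theta(t)\in E)\le e^{-AN}+Ce^{\gamma^2}\pi(E)^{1-1/q}.\tag{4}$$

A property that fails at initialization with probability $e^{-C'N}$, for a large enough constant $C'$, thus survives training. Such properties can be checked while the layers are still independent. For example, fix an input and a set $S$ of layers. With probability at least $1-2e^{-AN}$, deleting $S$ from the trained network moves $h^L$ by at most $C\sqrt{|S|/L}$ (Appendix D).

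**The Weights Reveal Little About the Data.** Suppose the dataset is random and independent of $\theta(0)$. Mutual information is at most the mean relative entropy to any fixed law. Given $\theta(0)\in\Omega$, the trained weights therefore carry at most $C(1+\gamma^2)$ nats about the whole dataset. This concerns an observer who does not know the initialization.

## 4 Entropy Production Along Gradient Flow

### 4.1 Primer on the Liouville Formula

Let $\mathcal A=\Delta-\theta\cdot\nabla$ be the Ornstein–Uhlenbeck operator in the trained coordinates. Along a flow $\dot\theta=v(\theta)$, the logarithm of the density relative to $\pi$ grows at rate $\theta\cdot v-\operatorname{div}v$. Put $F=\gamma_0f=\langle w,\phi(h^L)\rangle$. For the flow (2), this rate is $\eta_0\sigma$, where

$$\sigma=\gamma^2\mathcal A\mathcal L=\frac1P\sum_\mu\Big[\gamma_0N\,\mathcal L_\mu'\ \mathcal AF(x_\mu)+\mathcal L_\mu''\ K(x_\mu,x_\mu)\Big].\tag{5}$$

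Here $K(x,x)=N\|\nabla F(x)\|_2^2$ is the neural tangent kernel (NTK) of Jacot et al. (2018).

Although $\mathcal AF$ sums over every parameter, it obeys a forward recursion. Let $Q_\ell=\operatorname{diag}\phi'(h^\ell)$ and $z^\ell=\mathcal Ah^\ell$. Let $\xi^\ell_n=\|\nabla h^\ell_n\|_2^2$ be the tangent kernel of neuron $n$. Since $\mathcal AX_\ell=-X_\ell$ and $h^\ell$ does not depend on $X_\ell$,

$$z^{\ell+1}=z^\ell+X_\ell(Q_\ell z^\ell+\psi_\ell),\qquad\psi_\ell=\phi''(h^\ell)\odot\xi^\ell-\phi(h^\ell),\qquad z^0=-h^0.\tag{6}$$

Likewise $\mathcal AF=\langle w,Z\rangle$, where $Z=Q_Lz^L+\psi_L$ does not depend on $w$. Freezing $U$ sets $z^0=0$, and freezing $w$ removes $-\phi(h^L)$ from $\psi_L$.

Under $\pi$, recursion (6) is a martingale with the same $1/\sqrt L$ scale as the network. This is why $\sigma$ does not grow with depth at initialization.

### 4.2 Stability on the Reachable Ball

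To continue up to an arbitrary time $T$ we need exponential moments of $\sigma$. We obtain them on a set of weights with bounded Jacobians. The next result shows that training stays in such a set.

**Proposition 4.** *For every $R\ge1$ there is $\Lambda$, depending only on $R$, $A$ and the bounds on $\phi$, such that the following holds with probability at least $1-e^{-AN}$ over the initial $X_\ell$. For all $|h^0|\le R$ and all matrices $B_\ell$ with $L\sum_\ell\|B_\ell\|^2\le R^2$, the sequence $h^{\ell+1}=h^\ell+(X_\ell+B_\ell)\phi(h^\ell)$ satisfies*

$$|h^b|\le\Lambda,\qquad\|\partial h^b/\partial h^a\|\le\Lambda\qquad(0\le a\le b\le L).$$

The $B_\ell$ may depend on all the $X_\ell$, so martingale bounds do not apply directly, and multiplying layer norms only gives $e^{C\sqrt L}$. On each dyadic block of layers, we approximate every neuron by a process that is adapted once a short code is fixed. We then take a union bound over the codes (Appendix B).

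### 4.3 Deep Linear ResNets and Other Branch Scales

Bordelon et al. (2023) also consider branch scales $L^{-\alpha}$ with $\alpha\ge1/2$, with the learning rate multiplied by $L^{2\alpha-1}$. In this family take $\phi(z)=z$, frozen $U$ and $w$, one input with $\|x\|_2^2=D$, and $\mathcal L=\frac12(f-1)^2$. Define

$$V_S=\frac1{\sqrt{|S|}}\sum_{\ell\in S}\frac{w^\top W^\ell h^0}{\|w\|_2\|h^0\|_2}.$$

This statistic is standard normal when the layers in $S$ are fresh Gaussians.

**Proposition 5.** *In this example there are absolute constants $c,C>0$ such that, if $\gamma_0\le c$ and $\eta_0t=1$, then with probability at least $1-C/\gamma^2$,*

$$V_S(t)-V_S(0)\ge c\,\gamma L^{\alpha-1}\sqrt{|S|}\qquad\text{for every nonempty }S.$$

*For $\alpha=1/2$, it follows that $\mathrm{TV}(S)\to1$ when $|S|\gamma^2/L\to\infty$. For every $\alpha\ge1/2$ and $\gamma\ge C$, it follows that $\log n_{1/4}\ge c\,\gamma^2L^{2\alpha-1}$.*

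The threshold in Proposition 3 is therefore sharp, and $1/2$ is the only exponent in this family for which Proposition 2 can hold.

## 5 Related Works

Zhang et al. (2019) proved stability of $1/\sqrt L$ networks at initialization and under small perturbations, and convergence at widths polynomial in depth. Hayou & Yang (2023) showed that the width and depth limits commute at initialization. Zhang & Hayou (2026) extended this to training in linear networks. Gassiat & Suciu (2024) treat training in fixed dimension as a Cameron–Martin shift of a Brownian rough path, and study its convergence. We share that view of the update, but ask about the law of the shifted weights.

Cohen et al. (2021) observed that trained weights can resemble white noise across layers. Lauditi et al. (2026) describe spectral outliers created by training at fixed depth. Proposition 3 identifies a regime where a typical layer shows no trace of training of any kind. Robustness to deleting layers was observed by Veit et al. (2016).

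Tracking densities along deterministic optimization is an established idea. Duvenaud et al. (2016) use it for variational inference, and Clerico et al. (2022) for PAC-Bayes bounds that contain the Hessian trace along the trajectory. Our contribution is an a priori bound on the resulting entropy, with its sharp dependence on network size. Chen et al. (2024) bound a different relative entropy, that of the distribution of single units in an infinite mean-field ResNet.

The passage from exponential moments of a Gaussian divergence to $L^q$ densities is due to Cruzeiro (1983); see also Ambrosio & Figalli (2009). The first step of Appendix B adapts ideas of Davie (2007) and Shaposhnikov (2016). Simulating a law by selecting among samples of another is studied by Harsha et al. (2010). Havasi et al. (2019) use it to compress networks trained with noisy weights and an explicit entropy constraint. Proposition 2 shows that plain gradient flow admits such a code in our setting.

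## 6 Discussion

Under our assumptions, the scale $\gamma$ that controls feature learning also measures the information that training puts into the weights. Increasing the depth spreads at most $O(1+\gamma^2)$ nats over more layers.

**Limitations.** We treat full-batch gradient flow, one matrix per block and smooth activations. ReLU, discrete steps and weight decay are not covered. The constants grow very quickly with $T$, so the results do not address training times that increase with the network or the dataset. Proposition 3 controls most sets of layers, and we prove its sharpness only in the linear example. The selection rule in Proposition 2 is not an efficient algorithm. We report no experiments.

**Future Directions.** It would be useful to know whether $d_\ell=O((1+\gamma^2)/L)$ for every layer. One could also try to compute the limit of $\mathrm{KL}/N$ from the mean field kernels and response functions. Hiding the read-in and readout from the observer may make training much harder still to detect.

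# Appendix

## A Moment Bounds at Initialization

In Appendices A and B the weights have law $\pi$. A sequence is *adapted* if its $\ell$-th term depends only on $U,X_0,\dots,X_{\ell-1}$. For an interval $I=[a,b)$, let $X_I=\sum_{\ell\in I}X_\ell$ and let $\Psi_I$ be the map $h^a\mapsto h^b$ in (1). For diagonal matrices $Q_\ell$, let

$$J_I[Q]=(1+X_{b-1}Q_{b-1})\cdots(1+X_aQ_a).$$

Fix $s\ge1$. Put $p=4sN$, $\|z\|_p=(\mathbb E|z|^p)^{1/p}$ and $\omega^2=s|I|/L$.

**Lemma 1.** *Let $z^{\ell+1}=z^\ell+X_\ell u_\ell$ with $z$ and $u$ adapted. Then*

$$\|z^{\ell+1}\|_p^2\le\|z^\ell\|_p^2+\frac{5s}L\|u_\ell\|_p^2.\tag{7}$$

*If also $z^a=0$, $\omega\le1$ and $\|u_\ell\|_p\le r+C\|z^\ell\|_p$ on $I$, then $\|z^\ell\|_p\le Cr\omega$ for $a\le\ell\le b$.*

*Proof.* Given the past, $X_\ell u_\ell$ has independent $\mathcal N(0,|u_\ell|^2/L)$ coordinates. Let $M(\lambda)=\mathbb E|z^\ell+\sqrt\lambda X_\ell u_\ell|^p$. We have $\Delta|z|^p=p(N+p-2)|z|^{p-2}/N$. The heat equation and Hölder's inequality give

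$$M'\le\frac p2\cdot\frac{5s}L\|u_\ell\|_p^2\,M^{1-2/p}.$$

Integrating $(M^{2/p})'$ over $[0,1]$ proves (7). The second claim follows by Grönwall's inequality. ∎

**Lemma 2.** *Let $\omega\le1$. Fix $x,y\in\mathbb R^N$ and adapted diagonal $Q,Q'$ with $\|Q_\ell\|,\|Q'_\ell\|\le C$ and $\|Q_\ell-Q'_\ell\|\le\epsilon$. Each of these bounds fails with probability at most $e^{-sN}$:*

$$|\Psi_Ix-\Psi_Iy|\le(1+C\omega)|x-y|,\quad|\Psi_Ix-x-X_I\phi(x)|\le C\omega^2(1+|x|),\quad\|X_I\|\le C\omega,\tag{8}$$

$$\|J_I[Q]-1\|\le C\omega,\qquad\|J_I[Q]-J_I[Q']\|\le C\epsilon\omega.\tag{9}$$

*Proof.* Fix $v$ with $|v|=1$. Apply Lemma 1 successively to the following processes, run over the initial segments of $I$:

- $\Psi x-\Psi y-(x-y)$, with $r=C|x-y|$;
- $\Psi x-x$, with $r=C(1+|x|)$;
- $\Psi x-x-X\phi(x)$, with $r=C\omega(1+|x|)$;
- $Xv$, $J[Q]v-v$ and $J[Q']v-v$, with $r=C$;
- $J[Q]v-J[Q']v$, with $r=C\epsilon$.

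By Markov's inequality, each exceeds $e$ times its moment bound with probability at most $e^{-4sN}$. A $\frac12$-net of the sphere with $5^N$ points gives the operator norms. ∎

## B Proof of Proposition 4

Append independent layers, with $B_\ell=0$, until there are $2^{k_*}<2L$ layers. A dyadic interval of level $k$ contains $2^{k_*-k}\le2^{1-k}L$ layers. Each of its initial segments is a disjoint union of dyadic intervals of distinct levels.

We will choose constants $k_0\le k_1$. If $k_*<k_1$, the depth is bounded and the result follows from $\max_\ell\|X_\ell\|\le C$. So assume $k_*\ge k_1$.

Write $h_I=h^b-h^a$ and $\beta_I=\sum_{\ell\in I}\|B_\ell\|$. By Cauchy–Schwarz,

$$\sum_{I\text{ of level }k}\beta_I^2\le2^{1-k}R^2.\tag{10}$$

Each of the next three steps discards an event of probability at most $e^{-AN}/3$. None of these events depends on $h^0$ or the $B_\ell$.

### B.1 A Local Expansion of the Forward Pass

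Assign the radius $\varrho=2^nR$ to the $n$-th interval of level $k_0$, for $n=0,1,\dots$, and to all its subintervals. For $I$ of level $k\ge k_0$, let $\mathcal B_I$ be the ball of radius $(3-2^{-k/4})\varrho$ about the origin. Choose a net $\mathcal N_I\subset\mathcal B_I$ that contains $0$, has mesh $8^{-k}\varrho/28$, and has at most $e^{CkN}$ points.

Take $s=C_1k$ with $C_1$ large. A union bound makes (8) hold for all such $I$ and all $x,y\in\mathcal N_I$, with $\omega\le C\sqrt k\,2^{-k/2}$. These constants do not depend on $k_0$, which we take large. We claim that

$$|\Psi_Ix-\Psi_Iy|\le(1+2^{-k/3})|x-y|+8^{-k}\varrho\qquad\text{for all }x,y\in\mathcal B_I.\tag{11}$$

For a single layer, this follows from the bound on $\|X_I\|$. Suppose it holds for the halves $I_1,I_2$ of $I$. Taking $y=0$ and using $|\Psi_{I_1}0|\le C\omega$ shows that $\Psi_{I_1}$ maps $\mathcal B_I$ into $\mathcal B_{I_2}$. Composing the two bounds gives

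$$|\Psi_Ix-\Psi_Iy|\le2|x-y|+\tfrac38\,8^{-k}\varrho\qquad\text{on }\mathcal B_I.$$

Use this to move $x$ and $y$ to their nearest net points, and apply (8) there. The additive error is at most $[2(\frac2{28}+\frac38)+\frac3{28}]8^{-k}\varrho=8^{-k}\varrho$. This proves (11).

Now consider a perturbed trajectory with $|h^\ell|\le2\varrho$ for $\ell\in I$, and put $E_I=|h^b-\Psi_Ih^a|$. For a single layer, $E_I\le C\varrho\beta_I$. Otherwise (11) gives

$$E_I\le E_{I_2}+(1+2^{-k/3})E_{I_1}+8^{-k}\varrho.$$

Iterating down the dyadic tree yields $E_I\le C\varrho(\beta_I+8^{-k})$.

Let $x_I\in\mathcal N_I$ be nearest to $h^a$, and set $v_I=\phi(x_I)$. Combining the last bound with (8), (10) and (11),

$$|h_I-X_Iv_I|\le C\varrho(\beta_I+k2^{-k}),\qquad|h_I|\le C\varrho\sqrt k\,2^{-k/2}.\tag{12}$$

Fix $k_0$ so that also $C\sum_{k\ge k_0}\sqrt k\,2^{-k/2}\le1$. Suppose $|h^a|\le\varrho$ at the start of an interval of level $k_0$. Decomposing $[a,\ell)$ dyadically and inducting on $\ell$ shows that $|h^\ell|\le2\varrho$ throughout that interval, including its endpoint. This supplies the starting bound for the next interval.

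Hence $\max_\ell|h^\ell|\le C$, and (12) holds at every level $k\ge k_0$. From now on we absorb $\varrho$ into $C$. The same decomposition gives

$$|v_{I'}-v_I|\le C\sqrt k\,2^{-k/2}\qquad\text{for dyadic }I'\subset I.\tag{13}$$

### B.2 A Short Code for Every Neuron

Fix $I$ of level $k\ge k_1$. For $j=k+i\le k_*$, put $\tau_j=2^{-3k/4}/j^2$. For $I'\subset I$ of level $j$, put $r_{I'}=h_{I'}-X_{I'}v_I$. We first show that

$$\frac1N\sum_{I'}\sum_{n=1}^N\big(|r_{I',n}|-\tau_j/2\big)_+^2\le Cj^2\,2^{-k-i/2}.\tag{14}$$

Let $I''$ be the ancestor of $I'$ at level $k+\lceil i/2\rceil$, and split

$$r_{I'}=(h_{I'}-X_{I'}v_{I'})+X_{I'}(v_{I'}-v_{I''})+X_{I'}(v_{I''}-v_I).$$

By (10) and (12), the squared norms of the first terms sum to at most $Cj^22^{-j}$. By (8) and (13), those of the second terms sum to at most $Cj^22^{-2k-i/2}$.

For the third terms, fix $I''$ and a deterministic vector $u$. As $I'\subset I''$ and $n$ vary, the entries $(X_{I'}u)_n$ are independent centered Gaussians with a common variance $\varsigma^2\le2^{1-j}|u|^2$. Define

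$$\Theta^2=\frac1N\sum_{I'\subset I''}\sum_n\big(|(X_{I'}u)_n|-\varsigma\sqrt{2j}\big)_+^2.$$

A standard normal $g$ satisfies $\mathbb E(|g|-\lambda)_+^2\le e^{-\lambda^2/2}$, so $\mathbb E\Theta^2\le2^je^{-j}\varsigma^2\le\varsigma^2$. Also, $\Theta$ is a $\varsigma/\sqrt N$-Lipschitz function of standard Gaussians. Thus $\Theta\le\varsigma(1+\sqrt{2s})$ except with probability $e^{-sN}$.

Take $s=Cj$. A union bound covers all $j,I,I''$ and the at most $e^{CjN}$ vectors $u=\phi(x'')-\phi(x)$ with $x''\in\mathcal N_{I''}$ and $x\in\mathcal N_I$.

For the realized vector $u=v_{I''}-v_I$, (13) gives $\varsigma\sqrt{2j}\le Cj2^{-k-i/2}\le\tau_j/2$ when $k_1$ is large. There are $2^{\lceil i/2\rceil}$ choices of $I''$, and each has $\Theta^2\le Cj2^{-j}$. Adding the three contributions proves (14).

Round each entry of $r_{I'}/\tau_j$ toward zero, obtaining $e_{I'}\in\mathbb Z^N$. If $|r|\ge\tau$ then $|r|\le2(|r|-\tau/2)$. So by (14), the $M=N2^i$ integers at level $j$ have sum of squares at most

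$$H=CNj^62^{k/2-i/2}.$$

For any $\lambda>0$, the number of such integer arrays is at most

$$e^{\lambda H}\Big(\sum_{n\in\mathbb Z}e^{-\lambda n^2}\Big)^M\le\exp(\lambda H+CM\lambda^{-3}).$$

With $\lambda=(M/H)^{1/4}$, the exponent is at most $CNj^{9/2}2^{3k/8-i/8}$, which is summable in $i$.

The *code* of $I$ consists of $x_I$, all the arrays $e_{I'}$, and a rounding $\bar h$ of $h^a$ to $2^{-3k/4}\mathbb Z^N$. A volume bound leaves at most $e^{CkN}$ choices for $(x_I,\bar h)$. For large $k_1$, the code therefore lies in a deterministic list of size at most $\exp(N2^{2k/5})$.

For $\ell\in I$ define

$$\tilde h_I^\ell=\bar h+X_{[a,\ell)}\phi(x_I)+\sum_{I'}\tau_{\operatorname{level}(I')}\,e_{I'},$$

where $I'$ runs over the dyadic decomposition of $[a,\ell)$. For each fixed code, this process is adapted. For the trajectory's own code,

$$\max_{\ell\in I}\max_n|\tilde h^\ell_{I,n}-h^\ell_n|\le2\cdot2^{-3k/4}.\tag{15}$$

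### B.3 The Jacobians

Consider a code for $I$ and a code for one of its halves. On that half, let $Q$ and $Q'$ be the matrices $\operatorname{diag}\phi'(\tilde h^\ell)$ of the two codes. Clip $Q'$ entrywise to within $\epsilon=C2^{-3k/4}$ of $Q$. Both sequences are adapted, and by (15) the clipping is inactive for a trajectory's own codes.

Apply (9) with $s=C2^{2k/5}$, so that $\omega\le C2^{-3k/10}$. A union bound covers all intervals, all codes and all such pairs. For the trajectory's own codes, put $\tilde J_I=J_I[\operatorname{diag}\phi'(\tilde h_I)]$. We obtain

$$\|\tilde J_I-1\|\le C2^{-3k/10},\qquad\|\tilde J_I-\tilde J_{I_2}\tilde J_{I_1}\|\le C2^{-21k/20}.$$

Let $J_I=J_I[\operatorname{diag}\phi'(h)]$, and let $a_k$ be the maximum of $2^k\|J_I-\tilde J_I\|$ over level $k$. For single layers, (8) and (15) give $a_{k_*}\le C2^{-k_*/20}$. If $a_{k+1}\le1$, the identity $J_I=J_{I_2}J_{I_1}$ gives

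$$a_k\le(1+C2^{-3k/10})\,a_{k+1}+C2^{-k/20}.$$

Both error sequences are summable. For large $k_1$, downward induction gives $a_k\le1$ for all $k\ge k_1$, and so $\|J_I\|\le1+C2^{-3k/10}$.

Any interval splits into at most $2^{k_1}$ intervals of level $k_1$ and at most two of each finer level. Hence $\|J_I\|\le C$ for every interval.

Finally, expand the product of the factors $1+(X_\ell+B_\ell)\operatorname{diag}\phi'(h^\ell)$ in powers of the $B_\ell$. Since $\sum_\ell\|B_\ell\|\le R$,

$$\|\partial h^b/\partial h^a\|\le C\prod_\ell(1+C\|B_\ell\|)\le Ce^{CR}.\qquad∎$$

## C Proof of Proposition 1

Rescale time so that $\eta_0=1$.

### C.1 The Flow Stays in a Stable Set

Except with probability $e^{-(A+2)N}$, the initialization satisfies $\|U\|\le C\sqrt N$ and $|w|\le C$. This is where we use $D\le N$. Apply Proposition 4 with $A+2$ in place of $A$, and take $B_\ell=0$. It gives $|F|\le C$ at time zero for all admissible inputs, and hence $\gamma_0^2\mathcal L(\theta(0))\le C$.

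The energy identity for (2) gives

$$\|\theta(t)-\theta(0)\|_2^2\le t\int_0^t\|\dot\theta\|_2^2\le t\gamma^2\mathcal L(\theta(0))\le CN.\tag{16}$$

The middle inequality also shows that the flow exists for all positive times.

By (16), the increments $B_\ell=X_\ell(t)-X_\ell(0)$ satisfy $L\sum_\ell\|B_\ell\|^2\le C$, and $|h^0|$ and $|w|$ stay bounded. Apply Proposition 4 again with this larger radius. Let $\Omega$ be the intersection of the three events with a ball so large that $\pi(\Omega)\ge1-e^{-AN}$. It does not depend on the data.

Let $G_0$ be the set of $(U,W)$ for which all hidden states and interlayer Jacobians are bounded by $\Lambda$, for all $\|x\|_2^2\le D$. Let $G=G_0\times\{|w|\le\Lambda\}$. For a suitable constant $\Lambda$, every trajectory from $\Omega$ stays in $G$ up to time $T$.

### C.2 Exponential Moments of the Entropy Production

In this subsection $\theta\sim\pi$. Fix an input. Differentiating in one weight matrix at a time gives

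$$\xi_n^\ell\le\Big\|\frac{\partial h^\ell}{\partial h^0}\Big\|^2+\frac1L\sum_{k<\ell}\Big\|\frac{\partial h^\ell}{\partial h^{k+1}}\Big\|^2|\phi(h^k)|^2.$$

Thus $|\psi_\ell|\le C$ on $G_0$. The same computation gives $K(x,x)\le C$ on $G$. In (6), replace $\psi_\ell$ by zero whenever it exceeds this bound. This preserves adaptedness and changes nothing on $G_0$.

Let $s\ge1$ and $p=4sN$. If $s\le L$, divide the layers into at most $3s$ intervals of length at most $L/s$. If $s>L$, use single layers. On each interval $I$, solve (6) starting from zero, and call the terminal value $\zeta_I$. By linearity, on $G_0$,

$$|z^L|\le\Lambda|z^0|+\Lambda\sum_I|\zeta_I|.$$

Lemma 1 gives $\|\zeta_I\|_p\le C$ in the first case, and (7) gives $\|\zeta_I\|_p\le C\sqrt{s/L}$ in the second. In both cases $\|\mathbf 1_{G_0}Z\|_p\le Cs$. Therefore

$$\pi(G_0\cap\{|Z|>C_2s\})\le e^{-sN}\qquad(s\ge1).\tag{17}$$

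The assumptions on the loss give $\gamma_0|\mathcal L_\mu'|\le\gamma_0+|F|$. So (5) implies that on $G$,

$$\sigma\le C+\frac1P\sum_\mu Y(x_\mu),\qquad Y=N(\gamma_0+|F|)\,|\langle w,Z\rangle|.$$

We integrate $e^{cY}$ over two regions, for a small constant $c\le1$.

*Where $|Z|\le C_2$.* Condition on $(U,W)\in G_0$. Then $\sqrt NF$ and $\sqrt N\langle w,Z\rangle$ are centered Gaussians of bounded variance. Since $Y\le\frac12\gamma^2+\frac12NF^2+N\langle w,Z\rangle^2$, this region contributes at most $2e^{\gamma^2}$.

*Where $|Z|>C_2$.* On $G$ we have $Y\le CN|Z|$. By (17), this region contributes at most $\sum_{s\ge1}e^{cCC_2N(s+1)-sN}\le2$.

Jensen's inequality over the samples now gives

$$\int_Ge^{c\sigma}\,d\pi\le e^{M},\qquad M=\gamma^2+C.\tag{18}$$

### C.3 Integration in Training Time

The flow map is a $C^1$ diffeomorphism onto its image. For $\theta(0)\in\Omega$, Liouville's formula gives

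$$\rho_t(\theta(t))=\pi(\Omega)^{-1}\exp\int_0^t\sigma(\theta(t'))\,dt'.$$

We also use the Gibbs variational inequality. For any law $\nu$ supported in $G$ and any bounded function $\chi$,

$$\mathbb E_\nu\chi\le\mathrm{KL}(\nu\|\pi)+\log\int_Ge^{\chi}\,d\pi.\tag{19}$$

With $c$ from (18), let $u(t)=1/(2e^{t/c}-1)$. Then $u(0)=1$ and $u'=-u(1+u)/c$. Define

$$\mathcal Z(t)=\int\rho_t^{1+u}\,d\pi=\mathbb E\big[\rho_t(\theta(t))^{u}\mid\theta(0)\in\Omega\big],\qquad d\tilde\nu=\rho_t^{1+u}\,d\pi/\mathcal Z.$$

Since $\Omega$ is bounded, we may differentiate under the expectation:

$$(\log\mathcal Z)'=u'\,\mathbb E_{\tilde\nu}\log\rho_t+u\,\mathbb E_{\tilde\nu}\sigma.$$

The law $\tilde\nu$ is supported in $G$, and $\sigma$ is bounded on its support. So (18) and (19) give

$$c\,\mathbb E_{\tilde\nu}\sigma\le(1+u)\,\mathbb E_{\tilde\nu}\log\rho_t-\log\mathcal Z+M.$$

The terms containing $\log\rho_t$ cancel by the choice of $u$, leaving

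$$(\log\mathcal Z)'\le\frac uc\,(M-\log\mathcal Z).$$

Initially $\log\mathcal Z=-\log\pi(\Omega)\le M$. Hence $\mathcal Z(t)\le e^M$ for $t\le T$.

Set $q=1+u(T)$. Jensen's inequality gives $\int\rho_t^q\,d\pi\le e^M$ and $\mathrm{KL}(\nu_t\|\pi)\le M/u(T)$.

For the lower bound, condition on $(U,W)\in G_0$. Under $\pi$, the correlation $m$ is then a centered Gaussian of variance at most $C/\gamma^2$. Thus

$$\int_Ge^{\lambda m}\,d\pi\le e^{C\lambda^2/\gamma^2}\qquad(\lambda\in\mathbb R).\tag{20}$$

Apply (19) to $\nu_t$ with $\chi=\lambda m$, and optimize over $\lambda$. ∎

## D Consequences of the Entropy Bound

**Proof of Proposition 2.** Choose $A$ with $e^{-A}\le\varepsilon/3$, and put $b=(3e^M/\varepsilon)^{1/(q-1)}$. Markov's inequality gives $\nu_t(\rho_t>b)\le\varepsilon/3$.

Inspect the draws in order, accepting a draw $\theta$ with probability $\rho_t(\theta)\mathbf 1\{\rho_t(\theta)\le b\}/b$. Return the first accepted draw, or the first draw if none is accepted.

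Each draw is accepted with probability at least $1/(2b)$, and an accepted draw has law $\nu_t(\cdot\mid\rho_t\le b)$. With $n=\lceil2b\log(3/\varepsilon)\rceil$ draws, all are rejected with probability at most $\varepsilon/3$. This event and the two conditionings cost at most $\varepsilon$ in total variation. Finally, $\log n\le C_\varepsilon(1+\gamma^2)$.

For the converse, take $A=2$ and $E=G\cap\{m\ge\delta\}$. The trained network lies in $E$ with probability at least $1/2$. The selected network must therefore lie in $E$ with probability at least $1/4$. By (20), $\pi(E)\le e^{-c\delta^2\gamma^2}$, and a union bound requires $n\,\pi(E)\ge1/4$. ∎

**Proof of Proposition 3.** Under $\nu_t$, consider the law of $W^\ell$ given $U,w,W^0,\dots,W^{\ell-1}$. Let $d_\ell$ be its expected relative entropy with respect to the standard Gaussian. The chain rule gives $\sum_\ell d_\ell\le\mathrm{KL}(\nu_t\|\pi)$.

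Apply the chain rule to the layers in $S$ alone, still conditioning on $U$ and $w$. Each term now conditions on fewer variables, so by convexity it is at most $d_\ell$. Pinsker's inequality gives the square-root term. Removing the conditioning on $\Omega$ from the two laws costs at most $2e^{-AN}$.

The average of $\sum_{\ell\in S}d_\ell$ over $|S|=k$ is at most $Ck(1+\gamma^2)/L$. Let this tend to zero, and then let $A\to\infty$. ∎

**Deleting layers.** Under $\pi$, let $z^\ell$ be the difference between the hidden states with and without the layers in $S$. It satisfies $z^{\ell+1}=z^\ell+X_\ell u_\ell$. Here $|u_\ell|\le C|z^\ell|$ off $S$, and $u_\ell=\phi(h^\ell)$ on $S$.

Inequality (7) and Grönwall's inequality give first $\|h^\ell\|_p\le C_s$, and then $\|z^L\|_p\le C_s\sqrt{|S|/L}$. So $|z^L|$ exceeds $eC_s\sqrt{|S|/L}$ with $\pi$-probability at most $e^{-4sN}$. Since $\gamma^2\le\Gamma^2N$, taking $s$ to be a large constant in (4) proves the claim in Section 3. ∎

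## E Proof of Proposition 5

Now $X_\ell=L^{-\alpha}N^{-1/2}W^\ell$. Let $g^\ell=(\partial h^L/\partial h^\ell)^\top w$ and take $\eta_0=1$. The dynamics are

$$\dot W^\ell=\frac{\gamma_0L^{\alpha-1}}{\sqrt N}(1-f)\,g^{\ell+1}(h^\ell)^\top,\qquad\dot f=K(1-f),\qquad K=\frac1L\sum_\ell|g^{\ell+1}|^2|h^\ell|^2.\tag{21}$$

At initialization, $\langle h^0,h^\ell\rangle-|h^0|^2$ is a martingale in $\ell$ with terminal variance $O(1/N)$. So is $\langle w,g^\ell\rangle-|w|^2$, read in reverse order. Also $\mathbb Ef^2\le e/\gamma^2$, and $N\ge\gamma^2$ because $\gamma_0\le1$.

Apply Doob's inequality, and Proposition 4 with the activation $z\mapsto L^{1/2-\alpha}z$. With probability at least $1-C/\gamma^2$, all interlayer Jacobians are bounded by an absolute constant $\Lambda$, and

$$|h^0|,|w|\le2,\qquad|f|\le\tfrac14,\qquad\langle h^0,h^\ell\rangle\ge\tfrac34,\qquad\langle w,g^\ell\rangle\ge\tfrac34\quad\text{for all }\ell.$$

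On this event $\mathcal L(\theta(0))\le1$. For $t\le1$, the energy identity gives $\sum_\ell\|X_\ell(t)-X_\ell(0)\|\le\gamma_0$. Expanding the products shows that each Jacobian moves by at most $\Lambda(e^{\Lambda\gamma_0}-1)$.

For small $\gamma_0$, both inner products therefore stay above $1/2$, and $K\le C$. By (21), $1-f\ge\frac34e^{-C}$ up to time $1$. Hence

$$\frac d{dt}\frac{w^\top W^\ell h^0}{\|w\|_2\|h^0\|_2}=\gamma L^{\alpha-1}(1-f)\frac{\langle w,g^{\ell+1}\rangle\langle h^0,h^\ell\rangle}{|w|\,|h^0|}\ge c\,\gamma L^{\alpha-1}.$$

Summing over $S$ and integrating proves the bound on $V_S(t)-V_S(0)$.

Let $\alpha=1/2$ and $|S|\gamma^2/L\to\infty$, which forces $\gamma\to\infty$. Since $V_S(0)$ is standard normal, thresholding $V_S$ at half the guaranteed shift separates trained from fresh layers with vanishing error.

For general $\alpha$, let $S$ contain all layers. For large $\gamma$, the trained network satisfies $V_S\ge\frac c2\gamma L^{\alpha-1/2}$ with probability at least $3/4$. An untrained network does so with probability at most $\exp(-c^2\gamma^2L^{2\alpha-1}/8)$. A union bound over the draws gives the lower bound on $n_{1/4}$, after decreasing $c$. ∎
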